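\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\LQ}{\ensuremath{4\mathit{LQS}}}
\newcommand{\LR}{\ensuremath{4\mathit{LQS}^{R}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\pow}{\mathrm{pow}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\NEXP}{\mathsf{NEXPTIME}}
\newcommand{\SE}{\Sigma_2^{\mathsf{EXP}}}
\newcommand{\dist}{\mathrm{dist}}

\title{On the length of quantifier prefixes in a 4-level quantified syllogistic:
exact complexity and the limits of decidability}
\author{Claude}
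\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stratified syllogistic $\LR$ of Cantone and Nicolosi Asmundo is obtained
from a four-sorted language $\LQ$ by two restrictions on nested quantifiers.
Its satisfiability problem is $\NP$-complete when quantifier prefixes have
bounded length and certain further syntactic constraints hold. The complexity
under the length bound alone was left open. We prove that, for every bound
$h\geq 1$, the problem is complete for $\SE=\NEXP^{\NP}$, and that two
quantifiers in all suffice for hardness. More generally, we bound the prefixes
of the three quantifiable sorts separately, and find the exact complexity
whenever the bound for sort 1 is finite. Then we determine all the bounds under
which the two restrictions can be dropped: $\LQ$ has exactly seven maximal
decidable and six minimal undecidable fragments of this kind. One of the
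decidable fragments expresses general union, and another one the modal logic
$\mathsf{K}$.
\end{abstract}

\section{Introduction}

Stratified syllogistics are fragments of set theory with separate variables for
individuals, sets of individuals, collections of such sets, and so on. Work on
them has concentrated on decision procedures. Much less is known about what
these procedures must cost, and about where decidability ends.

The two-sorted language $2LS$ was decided in \cite{FO78}, and the three-sorted
language $3LSSPU$, with singleton, powerset and general union, in \cite{CC93}.
Cantone and Nicolosi Asmundo introduced restricted quantifiers, first with
three sorts \cite{CN3} and then with four sorts and ordered pairs \cite{CN4}.
The latter language, $\LR$, was later used to represent ontologies
\cite{CLNS15}. In \cite{CN4} it is shown that certain fragments $(\LR)^h$ are
$\NP$-complete. In these fragments prefixes have length at most $h$, and
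quantifiers of the higher sorts are guarded so as to range over objects with
fewer than $h$ members. The concluding section of \cite{CN4} observes that the
length bound alone gives models with polynomially many individuals, and leaves
the complexity of this case open. For a related language interpreted in the von
Neumann universe, a length bound does suffice for $\NP$-completeness
\cite{CL12}.

In this paper we show that for $\LR$ the answer is the second level of the weak
exponential hierarchy, $\SE=\NEXP^{\NP}$, for every $h\geq1$. Hardness holds
already for formulae whose only quantifiers are $(\forall Z^2)(\forall Z^1)$.
The reason is that free variables of sort 3 attach a string of bits to each
collection, and this string can be the address of a set. They therefore act as
Skolem functions for an alternation which the syntax forbids. The only lower
bound we know of in the literature on these sublanguages is $\NP$-hardness.

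We actually consider separate bounds $a,b,c$, possibly infinite, for the
prefixes of sorts $0,1,2$. For finite $b$, we prove that the corresponding
fragment of $\LR$ is complete for one of $\NP$, $\Sigma_2^p$, $\Sigma_3^p$,
$\Sigma_4^p$, $\NEXP$, $\SE$ (Theorem~\ref{thm:complexity}). We then ask how
far the decidability result extends if the restrictions are removed. We prove
that the corresponding fragment of the unrestricted language $\LQ$ is decidable
exactly when $(a,b,c)$ lies below one of
\[
(\infty,0,0),\quad(1,\infty,0),\quad(1,0,\infty),\quad(0,1,\infty),\quad
(0,\infty,1),\quad(1,1,1),\quad(2,0,2)
\]
(Theorem~\ref{thm:border}). The last two fragments express, respectively,
general union and the modal logic $\mathsf{K}$. Both are named in \cite{CN4} as
targets for extensions of the language.

Our relativization is that of \cite{CN4}, with a correction at sort 3
(Remark~\ref{rem:fix}). The undecidability proofs use the domino method
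\cite{Ber66,BGG97}, applied to set theory with pairs in \cite{CL12}. Decidable
classes of prenex sentences of type theory with infinity are given in
\cite{DFM17}; those sentences have two quantifier blocks, whereas here the
quantifiers may alternate at each sort. Other borrowed ideas are credited where
they are used.

\section{The languages $\LQ(a,b,c)$ and $\LR(a,b,c)$}

We recall the definitions of \cite{CN4} and then introduce the length bounds.

\subsection{The unrestricted language}

\paragraph{Syntax.}
There are variables $x,y,z,\dots$ of sort 0 and $X^i,Y^i,Z^i,\dots$ of sort
$i=1,2,3$. The terms of sort 2 are the variables of that sort and the
\emph{pair terms} $\pr{x}{y}$. The \emph{atoms} are
\[
x=y,\quad x\in X^1,\quad X^1=Y^1,\quad X^1\in X^2,\quad T=T',\quad T\in X^3,
\]
with $T,T'$ terms of sort 2. For $i=1,2,3$, a \emph{(purely universal) formula
of level $i$} consists of a nonempty prefix of universal quantifiers of sort
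$i-1$ and a \emph{matrix}. The matrix is a propositional combination of atoms
and formulae of lower levels. A $\LQ$-formula is a propositional combination of
atoms and formulae of levels $1,2,3$. We call the formulae so combined
\emph{constituents}.

The connectives are $\neg,\wedge,\vee$; the symbols $\to,\leftrightarrow$ and
existential prefixes are abbreviations. An occurrence is \emph{positive} or
\emph{negative} according as it lies under an even or an odd number of
negations. We assume that distinct quantifiers bind distinct variables, and
that no variable is both bound and free.

\paragraph{Semantics.}
An interpretation $\M=(D,M)$ has a nonempty domain $D$. Variables of sorts
$0,1,2,3$ range over $D$, $\pow(D)$, $\pow(\pow(D))$, $\pow(\pow(\pow(D)))$.
The objects of the first three sorts will be called \emph{individuals},
\emph{sets} and \emph{collections}. Pair terms denote \emph{pairs}, that is,
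collections $\pr{u}{v}=\{\{u\},\{u,v\}\}$.

The following terminology refers to a given formula $\psi$, whose number of
symbols is always denoted by $N$. An object is \emph{named} if it is the value
of a free variable of $\psi$. The \emph{colour} of an object of sort $i$ is the
set of free variables of sort $i+1$ whose values contain it. There are at most
$2^N$ colours, and to interpret the free variables of sort $i+1$ is the same as
to colour the objects of sort $i$. The \emph{trace} of a collection is the
family of named sets belonging to it. A collection is \emph{special} if it is
named or a pair, and \emph{ordinary} otherwise. A \emph{closed term} is a term
of sort 2 built from free variables of $\psi$.

\subsection{Restrictions and length bounds}

A $\LQ$-formula belongs to $\LR$ if it satisfies the following two conditions.
\begin{description}
\item[Restr.\ I.] Let $(\forall Z^1_1)\dots(\forall Z^1_m)\varphi_1$ be a
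subformula of level 2, and let $(\forall z_1)\dots(\forall z_n)\varphi_0$ occur
negatively in $\varphi_1$. Then $\varphi_0$ has only atoms of the forms $x=y$
and $x\in X^1$, and $\neg\varphi_0\to\bigwedge_{i,j}z_i\in Z^1_j$ is valid.
\item[Restr.\ II.] In the matrix of a subformula of level 3, all constituents
of level 2 are positive, and each negative constituent of level 1 has the form
$(\forall z_1)\dots(\forall z_n)\neg\bigwedge_{i,j}\pr{z_i}{z_j}=Y^2_{ij}$.
\end{description}

\begin{definition}
For $a,b,c\in\mathbb{N}\cup\{\infty\}$, the fragment $\LQ(a,b,c)$ consists of
the $\LQ$-formulae whose prefixes of sorts $0,1,2$ have lengths at most $a,b,c$,
respectively. Its intersection with $\LR$ is $\LR(a,b,c)$.
\end{definition}

The bound $0$ forbids quantifiers of the sort concerned. Triples are ordered
componentwise. In each satisfiability problem the input is assumed to belong to
the fragment, and completeness refers to polynomial-time many-one reductions.

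\section{The satisfiability problem for $\LR(a,b,c)$}

We proceed in three stages:
\begin{enumerate}[(i)]
\item we reduce the problem to normalized conjunctions over small domains;
\item we prove the lower bounds;
\item we match them by procedures which avoid writing down the values of sort 3.
\end{enumerate}

\subsection{Normalized conjunctions and relativized interpretations}

A \emph{normalized conjunction} is a conjunction of atoms, negated atoms and
purely universal formulae. Given a formula, guess truth values for its
constituents which make it true, and form the corresponding conjunction. In
each negated purely universal conjunct delete the prefix, so that its variables
become free, and repeat the process on the negated matrix. This takes
nondeterministic polynomial time and gives outputs of linear length. The input
is satisfiable if and only if some output is. Both $\LQ(a,b,c)$ and
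$\LR(a,b,c)$ are preserved. Hence all upper bounds and decidability results
need only be proved for normalized conjunctions.

Let $\psi$ be a $\LQ$-formula and $\M=(D,M)$ an interpretation. A \emph{core}
consists of a finite $\K\subseteq\pow(D)$ and a finite nonempty
$D^*\subseteq D$ such that:
\begin{enumerate}[(C1)]
\item $\K$ contains the named sets, meets the symmetric difference of any two
distinct named collections, and contains at least $\min(3,|\A|)$ members of
each named collection $\A$;
\item $D^*$ contains the named individuals, meets the symmetric difference of
any two distinct members of $\K$, and contains at least $\min(3,|A|)$ elements
of each $A\in\K$.
\end{enumerate}
Any $k\geq1$ distinct sets can be separated by at most $k-1$ points, by
induction on $k$. So there is a core with $|\K|\leq4N$ and $|D^*|\leq17N$. We
may also prescribe finitely many further members of $\K$, and then of $D^*$.

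Given a core, define for $U\subseteq D^*$ and $\U\subseteq\pow(D^*)$
\[
f(U)=\begin{cases}A&\text{if }U=A\cap D^*,\ A\in\K,\\ U&\text{otherwise,}\end{cases}
\qquad
g(\U)=\begin{cases}\A&\text{if }\U=f^{-1}[\A],\ \A\text{ named},\\
f[\U]&\text{otherwise.}\end{cases}
\]
The map $f$ is well defined by (C2). Its range includes $\K$, so $g$ is well
defined by (C1). We have
\begin{equation}\label{eq:sections}
f(U)\cap D^*=U,\qquad f^{-1}[g(\U)]=\U ,
\end{equation}
and hence both maps are injective. The \emph{relativized interpretation}
$\M^*=(D^*,M^*)$ is given, on the free variables of $\psi$, by
\[
M^*x=Mx,\quad M^*X^1=MX^1\cap D^*,\quad M^*X^2=f^{-1}[MX^2],\quad
M^*X^3=g^{-1}[MX^3].
\]
If $s$ assigns values in $\M^*$ to the bound variables, let $\hat s$ be the
assignment in $\M$ obtained by applying the identity, $f$ and $g$ at sorts
$0$, $1$ and $2$.

\begin{lemma}\label{lem:atoms}
\begin{enumerate}[(a)]
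\item If $\U$ or $g(\U)$ is a pair, then $g(\U)=\U$.
\item Each atom of $\psi$ has the same value in $\M^*$ under $s$ as in $\M$
under $\hat s$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (C2), $|U|\leq2$ implies $f(U)=U$. By (C1), $|\U|\leq2$ implies
$g(\U)=f[\U]$. Suppose that $\U$ or $g(\U)$ is a pair. By
\eqref{eq:sections}, $\U$ has at most two members, each with at most two
elements. So $g(\U)=f[\U]=\U$, which proves (a). For (b), note that $f$ and $g$
send the value of each term in $\M^*$ to its value in $\M$; for pair terms this
is (a). They preserve and reflect equality by injectivity, and membership by
\eqref{eq:sections} and the definition of $M^*X^3$.
\end{proof}

Say that a subformula \emph{descends} if, for all $s$, its truth in $\M$ under
$\hat s$ implies its truth in $\M^*$ under $s$. Say that it \emph{ascends} if
the converse holds. Atoms do both, and universal quantification preserves
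descent. A propositional combination descends if its positive constituents
descend and its negative ones ascend.

\begin{lemma}\label{lem:small}
For finite $b$, a satisfiable normalized conjunction of $\LR(a,b,c)$ has a
model with at most $17N+N(4N)^b$ individuals.
\end{lemma}
\begin{proof}
Take a model $\M$ and a core with $|\K|\leq4N$ and $|D^*|\leq17N$. Consider a
negative constituent $\chi$ of level 1 in the matrix of a subformula with prefix
$(\forall Z^1_1)\dots(\forall Z^1_m)$. By Restr.~I, the only bound variables on
which its value depends are the $Z^1_j$. For each tuple in $\K^m$ at which
$\chi$ is false, add the individuals of one counterexample to $D^*$. In all,
this adds at most $N(4N)^b$ individuals.

Each such $\chi$ now ascends. Indeed, let it be false under $\hat s$. If every
$\hat s(Z^1_j)$ is in $\K$, we have put a counterexample in $D^*$. Otherwise
some $\hat s(Z^1_j)$ is a subset of $D^*$, and by Restr.~I it contains the
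individuals of every counterexample. In both cases $\chi$ is false under $s$,
by Lemma~\ref{lem:atoms}(b).

The negative constituents allowed by Restr.~II ascend too. If $u_1,\dots,u_n$
is a counterexample under $\hat s$, then each $\pr{u_i}{u_i}$ is in the range of
$g$, so $u_i\in D^*$ by Lemma~\ref{lem:atoms}(a). By induction on the level,
every conjunct descends, and $\M^*\models\psi$.
\end{proof}

\begin{remark}\label{rem:fix}
Definition 3.1 of the arXiv version of \cite{CN4} lets an unnamed collection
$\U$ keep its own colour, rather than receive that of $g(\U)$. This does not
always preserve truth. If $\M$ satisfies
$(\forall Z^2)(Z^2\in X^3\leftrightarrow X^1\in Z^2)$ and $MX^1$ is infinite,
that definition gives $M^*X^3=\emptyset$, and the formula fails at
$\{M^*X^1\}$. Lemma~\ref{lem:small} shows that the small model property and the
decidability result of \cite{CN4} are unaffected.
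\end{remark}

\subsection{Lower bounds}

The class $\SE$ consists of the problems decided in exponential time by
alternating machines with an existential phase followed by a universal one. Let
$F,G$ range over functions $\{0,1\}^n\to\{0,1\}$. Let $\bar p=p_1,\dots,p_m$ be
propositional variables, let each $\bar q_j=q_{j1},\dots,q_{jn}$ be a tuple of
variables from $\bar p$, and let $\beta$ be a propositional formula. By
\cite[Theorem 22]{Luc16}, after padding the argument lists, truth of sentences
\begin{align}
&\exists F\,\forall G\,\exists\bar p\;
 \beta\big(\bar p,(F(\bar q_j))_{j\leq k},(G(\bar q_j))_{j\leq k}\big),
 \label{eq:sigma2}\\
&\exists F\,\forall\bar p\;\beta\big(\bar p,(F(\bar q_j))_{j\leq k}\big)
 \label{eq:sigma1}
\end{align}
is complete for $\SE$ and for $\NEXP$, respectively.

We write $\dist(x_1,\dots,x_n)$ for $\bigwedge_{i<j}\neg(x_i=x_j)$. In an
interpretation satisfying it, a word $w\in\{0,1\}^n$ is represented by the set
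$U_w=\{Mx_i:w_i=1\}$. The formulae of this subsection have no negative
occurrence of a quantifier, so they satisfy both restrictions.

\begin{lemma}\label{lem:hardSE}
Satisfiability for $\LR(0,1,1)$ is $\SE$-hard, even for formulae with two
quantifiers and no pair terms.
\end{lemma}
\begin{proof}
Given \eqref{eq:sigma2}, take free variables $x_1,\dots,x_n$, $X^2$, $P^3_l$ for
$l\leq m$, and $F^3_j,G^3_j$ for $j\leq k$. Write $[p_l]$ for $Z^2\in P^3_l$,
and put
\[
\alpha_j\equiv\bigwedge_{i\leq n}\big(x_i\in Z^1\leftrightarrow[q_{ji}]\big).
\]
Let $\psi$ be the conjunction of $\dist(x_1,\dots,x_n)$ and
\begin{multline*}
(\forall Z^2)(\forall Z^1)\Big(
\beta\big([\bar p],(Z^2\in F^3_j)_j,(Z^2\in G^3_j)_j\big)\ \wedge\\
\bigwedge_{j\leq k}\Big(\alpha_j\to
\big((Z^2\in F^3_j\leftrightarrow Z^1\in X^2)\wedge
(Z^2\in G^3_j\leftrightarrow Z^1\in Z^2)\big)\Big)\Big).
\end{multline*}

Suppose that $F$ witnesses \eqref{eq:sigma2}. Take $D=\{1,\dots,n\}$ and
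$Mx_i=i$. Sets are then identified with words, and collections with Boolean
functions. Let $MX^2$ be $F$. For each collection $G$ choose values of $\bar p$
making $\beta$ true, and let the colour of $G$ record these values and the bits
$F(\bar q_j)$, $G(\bar q_j)$. Since $\alpha_j$ holds only when $Z^1$ represents
the value of $\bar q_j$, this is a model of $\psi$.

Conversely, let $\M\models\psi$, and put $F(w)=1$ if and only if $U_w\in MX^2$.
Given $G$, assign $\{U_w:G(w)=1\}$ to $Z^2$, and give $p_l$ the value of
$[p_l]$. For each $j$, assign to $Z^1$ the set representing the value of
$\bar q_j$. Then $\alpha_j$ holds, so the atoms $Z^2\in F^3_j$ and
$Z^2\in G^3_j$ have the values $F(\bar q_j)$ and $G(\bar q_j)$. Hence $\beta$
holds, and \eqref{eq:sigma2} is true.
\end{proof}

\begin{lemma}\label{lem:hardrest}
Satisfiability is
\begin{enumerate}[(a)]
\item $\NEXP$-hard for $\LR(0,2,0)$ and $\LR(0,0,2)$;
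\item $\Sigma^p_4$-hard for $\LR(\infty,1,0)$ and $\LR(\infty,0,1)$, and
$\Sigma^p_3$-hard for $\LR(0,1,0)$ and $\LR(0,0,1)$;
\item $\Sigma^p_2$-hard for $\LR(\infty,0,0)$, and $\NP$-hard for $\LR(0,0,0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given \eqref{eq:sigma1}, we may assume $m\geq n$. Now write $[p_l]$ for
$x_l\in Z^1$, and conjoin $\dist(x_1,\dots,x_m)$ with
\begin{multline*}
(\forall Z^1)(\forall Y^1)\Big(\beta\big([\bar p],(Z^1\in F^2_j)_j\big)\ \wedge\\
\bigwedge_{j\leq k}\Big(\Big(\bigwedge_{i\leq n}(x_i\in Y^1\leftrightarrow[q_{ji}])\Big)
\to(Z^1\in F^2_j\leftrightarrow Y^1\in X^2)\Big)\Big).
\end{multline*}
Each set determines an assignment to $\bar p$, and every assignment arises. If
$F$ is a witness, put a set in $X^2$ when $F$ is 1 on its first $n$ bits, and in
$F^2_j$ when $F(\bar q_j)=1$. This gives a model. Conversely, in a model define
$F$ from $X^2$ as in Lemma~\ref{lem:hardSE}. Instantiating $Y^1$ shows that
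$Z^1\in F^2_j$ always has the value $F(\bar q_j)$, so $F$ is a witness. For
$(0,0,2)$, raise the sort of every variable by one.

(b), (c) The quantified Boolean formula
$\exists\bar p\,\forall\bar q\,\exists\bar r\,\forall\bar s\,\beta$ is true if
and only if
\[
t\in A^1\wedge t'\notin A^1\wedge\dist(\bar x)\wedge
(\forall Z^1)(\forall\bar z)\,
\beta\big((y_i\in A^1)_i,(x_i\in Z^1)_i,(Z^1\in C^2_i)_i,(z_i\in A^1)_i\big)
\]
is satisfiable. Indeed, the $y_i$ choose $\bar p$, the set $Z^1$ runs through
all values of $\bar q$, its colour chooses $\bar r$, and $\bar z$ runs through
all values of $\bar s$. The same holds with the sorts of $\bar x$, $Z^1$ and the
$C^2_i$ raised by one. Omitting $\bar s$, or $\bar q$ and $\bar r$, or all
three, gives the remaining reductions. Finally, quantified Boolean formulae with
$k$ blocks, the first existential, are complete for $\Sigma^p_k$ \cite{Sto76}.
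\end{proof}

\subsection{Upper bounds}

In this subsection $b$ is a finite constant and $\psi$ is a normalized
conjunction of $\LR(a,b,c)$. By Lemma~\ref{lem:small}, we need only consider
domains $D$ of polynomial size. There are still doubly exponentially many
collections to be coloured.

\begin{lemma}\label{lem:upSE}
For finite $b$, satisfiability for $\LR(a,b,c)$ is in $\SE$. If moreover $b=0$
or $c=0$, it is in $\NEXP$.
\end{lemma}
\begin{proof}
In exponential time, guess $D$, the values of the free variables of sorts
$0,1,2$, and the colours of the special collections. These data determine the
values of all conjuncts not of level 3, and we check those conjuncts. If $c=0$,
we are done.

If $b=0$, atoms test only the traces, colours and equalities of ordinary
collections. For each trace $\tau$ and colour $\gamma$, guess in binary the
number $n(\tau,\gamma)$ of ordinary collections having them. Check that
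$\sum_\gamma n(\tau,\gamma)$ plus the number of special collections of trace
$\tau$ equals $2^{2^{|D|}-k}$, where $k$ is the number of named sets. Then
evaluate the conjuncts of level 3, using $\min(N,n(\tau,\gamma))$ objects for
each $(\tau,\gamma)$. This takes exponential time.

In general, call \emph{window} a family $S$ of at most $N^2+2N$ sets which
contains all named sets. A \emph{sample} is a triple $(S,P,\gamma)$, where $S$
is a window, $P\subseteq S$ and $\gamma$ is a colour. The samples of a
collection $\U$ of colour $\gamma$ are the triples $(S,\U\cap S,\gamma)$. There
are exponentially many samples, and we guess a set $\Theta$ of them.

A \emph{local counterexample} to a conjunct
$(\forall Z^2_1)\dots(\forall Z^2_p)\varphi_2$ consists of a window $S$ and an
assignment to each $Z^2_i$ of a special collection or of a sample
$(S,P,\gamma)\in\Theta$, such that
\begin{itemize}
\item distinct assigned samples have distinct components $P$, and
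\item $\varphi_2$ is false when its quantifiers of sort 1 range over $S$ only.
\end{itemize}
Here a sample is treated as an object of colour $\gamma$, equal only to itself,
whose members in $S$ are those of $P$. We accept if
\begin{enumerate}[(T1)]
\item no conjunct of level 3 has a local counterexample, and
\item for every ordinary $\U$ there is a colour $\gamma$ such that
$(S,\U\cap S,\gamma)\in\Theta$ for all windows $S$.
\end{enumerate}
Condition (T1) is checked in deterministic exponential time. For (T2), choose
the $2^{|D|}$ bits of $\U$ universally, and run through all colours and windows.
Thus this is a $\SE$ procedure.

Suppose that the guessed data come from a model, and let $\Theta$ be the set of
samples of its ordinary collections. Then (T2) holds. In a local counterexample,
replace each sample by an ordinary collection having it. Distinct samples give
distinct collections, since their components $P$ differ. So all atoms keep their
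values while the variables of sort 1 range over $S$. Hence the constituents of
$\varphi_2$ of level 1 keep their values, and those of level 2 which were false
over $S$ are false. Constituents of level 2 occur only positively, so
$\varphi_2$ is false in the model. This contradiction proves (T1).

Conversely, assume (T1) and (T2), and colour the ordinary collections as (T2)
permits. Suppose that $\varphi_2$ is false at $\U_1,\dots,\U_p$. Form a window
$S$ from the named sets, a counterexample for each false constituent of level 2,
and one member of each nonempty symmetric difference $\U_i\bigtriangleup\U_j$.
These are at most $N+N+N^2$ sets. Restricting the quantifiers of sort 1 to $S$
changes the value of no constituent. Replacing the ordinary $\U_i$ by their
samples on $S$ then gives a local counterexample, contrary to (T1).
\end{proof}

\begin{lemma}\label{lem:upPH}
If $b=c=0$, satisfiability for $\LR(a,b,c)$ is in $\NP$ for finite $a$, and in
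$\Sigma^p_2$ for $a=\infty$. If $b+c=1$, it is in $\Sigma^p_3$ for finite $a$,
and in $\Sigma^p_4$ for $a=\infty$.
\end{lemma}
\begin{proof}
A \emph{skeleton} consists of a domain $D$ of polynomial size; values for the
free variables of sorts 0 and 1; a family $\K$ of polynomial size containing the
named sets and all sets with at most two elements; values $M_0X^2\subseteq\K$
for the free variables of sort 2; and colours for the resulting special
collections. We guess a skeleton.

A model $\M$ with a small domain yields a skeleton as follows. Choose $\K$
satisfying also (C1), and put $M_0X^2=MX^2\cap\K$. By (C1), the map
$\A\mapsto\A\cap\K$ is a bijection from the special collections of $\M$ to those
of the skeleton. It fixes pairs and preserves traces, and we transfer the
colours along it. Atoms without bound variables of sorts 1 and 2 keep their
values.

If $b=c=0$, we just evaluate $\psi$ in the skeleton. This takes polynomial time
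for finite $a$, and is a $\mathsf{coNP}$ test for $a=\infty$.

If $(b,c)=(0,1)$, we check the conjuncts not of level 3, and the matrices of
level 3 at the special collections. We also require that for every trace of an
ordinary collection there be a colour making all matrices of level 3 true.
Whether a trace belongs to an ordinary collection is decided in polynomial time,
by comparing $2^{2^{|D|}-k}$ with the number of special collections of that
trace, where $k$ is again the number of named sets. The answer is the same in a
model and in its skeleton. So the conditions are necessary. They are sufficient,
since they tell how to colour the ordinary collections.

If $(b,c)=(1,0)$, call a colour of sets \emph{admissible} if it contains no
$X^2$ for which $M_0X^2$ is a pair, and does not separate two variables with the
same value under $M_0$. In $\M$, sets outside $\K$ have admissible colours.
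Conversely, colouring these sets admissibly changes no equality between terms of
sort 2, because each of them has at least three elements. The colours of the
special collections can therefore be retained. So we check the conjuncts not of
level 2, and the matrices of level 2 at the members of $\K$. We also require
that for every set outside $\K$ there be an admissible colour making all
matrices of level 2 true.

In the last two cases we have an $\exists\forall\exists$ condition on strings of
polynomial length. Its innermost test evaluates propositional combinations of
formulae of level 1. The test is in $\mathsf{P}$ for finite $a$, and in
$\mathsf{P}^{\NP}\subseteq\Sigma^p_2$ for $a=\infty$.
\end{proof}

Lemmas \ref{lem:hardSE}--\ref{lem:upPH} give our first main result.

\begin{theorem}\label{thm:complexity}
Let $b\in\mathbb{N}$ and $a,c\in\mathbb{N}\cup\{\infty\}$. The satisfiability
problem for $\LR(a,b,c)$ is complete for the class shown below.
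\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
 & $a$ finite & $a=\infty$\\ \hline
$b=c=0$ & $\NP$ & $\Sigma^p_2$\\ \hline
$b+c=1$ & $\Sigma^p_3$ & $\Sigma^p_4$\\ \hline
$\min(b,c)=0$ and $b+c\geq2$ & $\NEXP$ & $\NEXP$\\ \hline
$b\geq1$ and $c\geq1$ & $\SE$ & $\SE$\\ \hline
\end{tabular}
\end{center}
\end{theorem}

\begin{corollary}
For every $h\geq1$, satisfiability of $\LR$-formulae with prefixes of length at
most $h$ is $\SE$-complete. It is not in $\NP$, and it is not in $\NEXP$ unless
$\NEXP=\mathsf{co}\NEXP$.
\end{corollary}
\begin{proof}
The class $\SE$ includes $\NEXP$ and $\mathsf{co}\NEXP$, and $\NP\neq\NEXP$ by
the nondeterministic time hierarchy theorem.
\end{proof}

\section{The satisfiability problem for $\LQ(a,b,c)$}

We now drop both restrictions. We first exhibit six undecidable fragments, and
then decide every fragment which includes none of them.

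\subsection{Six undecidable fragments}

A \emph{domino system} is a finite set of tiles with two binary relations
$H_1,H_2$. Put $e_1=(1,0)$ and $e_2=(0,1)$. A \emph{tiling} assigns a tile
$t(v)$ to each $v\in\mathbb{N}^2$ so that $(t(v),t(v+e_i))\in H_i$ for $i=1,2$.
The existence of a tiling is undecidable \cite{Ber66,BGG97}.

Call \emph{triangle} a triple $(\kappa,\kappa+e_i,\kappa+e_1+e_2)$ of elements
of $\mathbb{Z}_3^2$. Consider nonempty undirected graphs, loops allowed, in
which every vertex has a \emph{position} in $\mathbb{Z}_3^2$ and a tile, and
which satisfy the following conditions for $i=1,2$:
\begin{enumerate}[(G1)]
\item every vertex in position $\kappa$ has a neighbour in position $\kappa+e_i$,
called an \emph{$i$-successor};
\item the tiles of a vertex and of any of its $i$-successors are related by $H_i$;
\item if the positions of three vertices form a triangle, and two of the three
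possible edges between them are present, then so is the third.
\end{enumerate}

\begin{lemma}\label{lem:grid}
Such a graph exists if and only if there is a tiling.
\end{lemma}
\begin{proof}
Given a tiling, take $\mathbb{N}^2$ with positions modulo 3, and join $v$ to
$v+e_1$, $v+e_2$ and $v+e_1+e_2$. These three vectors and their opposites are
distinct modulo 3. So the positions of adjacent vertices determine their
difference, and (G1)--(G3) follow.

Conversely, let $q$ be a 1-successor and $r$ a 2-successor of $p$, and let $s$
be a 2-successor of $q$. By (G3) for $p,q,s$, the vertices $p,s$ are adjacent.
By (G3) for $p,r,s$, the vertex $s$ is then a 1-successor of $r$. Now choose a
row of 1-successors, and above each of its vertices a column of 2-successors. By
induction on the height, every row is a chain of 1-successors. So (G2) gives a
tiling.
\end{proof}

\begin{lemma}\label{lem:undec}
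Satisfiability for $\LQ(a,b,c)$ is undecidable when $(a,b,c)$ is one of
\[
(3,0,1),\quad(2,0,3),\quad(2,1,0),\quad(1,2,1),\quad(1,1,2),\quad(0,2,2).
\]
\end{lemma}
\begin{proof}
In the first five cases we express the existence of a graph as above.

For the first three, vertices are individuals, positions and tiles are given by
free variables of sort 1, and adjacency is $\pr{z}{z'}\in E^3$. Write
$\kappa(z)$ for ``$z$ is in position $\kappa$''. Write $E_{\kappa\lambda}(z,z')$
for ``$\kappa(z)$, $\lambda(z')$, and $z,z'$ are adjacent''. Formulae of level 1
with two quantifiers express the symmetry of adjacency, (G2), and that every
vertex has exactly one position and one tile. It remains to express (G1) and
(G3).

\emph{Cases $(3,0,1)$ and $(2,0,3)$.} Condition (G1) is expressed by the
formulae
\[
(\forall Z^2)\Big((\exists z)\big(Z^2=\pr{z}{z}\wedge\kappa(z)\big)\to
(\exists z)(\exists z')\big(Z^2=\pr{z}{z}\wedge E_{\kappa,\kappa+e_i}(z,z')\big)\Big).
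\]
In the first case (G3) is written with three quantifiers of sort 0. In the
second, for each triangle $(\kappa_1,\kappa_2,\kappa_3)$, we say that for all
$Z^2_1,Z^2_2,Z^2_3$ any two of the three formulae
\[
(\exists z)(\exists z')\big(Z^2_j=\pr{z}{z}\wedge Z^2_k=\pr{z'}{z'}\wedge
E_{\kappa_j\kappa_k}(z,z')\big)\qquad(j<k)
\]
imply the third.

\emph{Case $(2,1,0)$.} For (G1), use the formula above with $(\forall Z^1)$ in
place of $(\forall Z^2)$ and $z\in Z^1$ in place of $Z^2=\pr{z}{z}$. For (G3),
we say that if $Z^1$ has no two distinct elements in the same position, then any
two of the formulae
\[
(\exists z)(\exists z')\big(z\in Z^1\wedge z'\in Z^1\wedge
E_{\kappa_j\kappa_k}(z,z')\big)\qquad(j<k)
\]
imply the third.

\emph{Case $(1,2,1)$.} Use the formulae of the preceding case one sort higher.
Vertices are the members of a nonempty collection $V^2$, and positions and tiles
are given by variables of sort 2. Adjacency of $Y^1$ and $Z^1$ is now
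$(\exists z)(z\in Y^1\wedge z\in Z^1)$. Every model gives a graph as required.
Conversely, the graph on $\mathbb{N}^2$ in Lemma~\ref{lem:grid} has this form:
take its edges as individuals, and represent a vertex by the set of its incident
edges. The resulting loops do not affect (G1)--(G3).

\emph{Case $(1,1,2)$.} Vertices are again individuals, each with exactly one
position and one tile. Two of them are adjacent if some member of a collection
$E^2$ contains both. The prefix $(\forall Z^2_1)(\forall Z^2_2)$ simulates
universal quantifiers over two individuals $u_1,u_2$. We assume
$(\exists z)(Z^2_j=\pr{z}{z})$ as a premise, read $z=u_j$ as $Z^2_j=\pr{z}{z}$,
and read $u_j\in Y^1$ as $(\exists z)(z=u_j\wedge z\in Y^1)$. Adjacency of
$u_1,u_2$ then needs one quantifier of sort 1, which gives (G2). For (G1), we
say that $\kappa(u_1)$ implies
\[
(\exists Z^1)\big(Z^1\in E^2\wedge u_1\in Z^1\wedge
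(\exists z)(z\in Z^1\wedge(\kappa+e_i)(z))\big).
\]
For (G3), take a variable $P^2_{\kappa\lambda}$ for all distinct positions
$\kappa,\lambda$. We say that, for all $u_1,u_2$ in positions $\kappa,\lambda$,
the sets $Z^1$ satisfying
\[
(\forall z)\big((\kappa(z)\vee\lambda(z))\to
(z\in Z^1\leftrightarrow(z=u_1\vee z=u_2))\big)
\]
all belong to $P^2_{\kappa\lambda}$ if $u_1,u_2$ are adjacent, and none does
otherwise. For each triangle, we add that a set belonging to two of the
collections $P^2_{\kappa_j\kappa_k}$, $j<k$, belongs to the third. Applied to
sets of three vertices, this implies (G3). Conversely, given a graph, let $E^2$
consist of its edges. Let $P^2_{\kappa\lambda}$ consist of the sets having
exactly one vertex in position $\kappa$ and exactly one in position $\lambda$,
these two being adjacent. Then all the formulae hold.

\emph{Case $(0,2,2)$.} Here cardinalities serve as coordinates, in the spirit of
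the undecidability of universal arithmetic with unary predicates \cite{HVW17}.
Let $S_i(Z^2_1,Z^2_2)$ say that $Z^2_2$ is obtained from $Z^2_1$ by adding
exactly one new set, which belongs to $A^2_i$. This is a propositional
combination of formulae of level 2 with at most two quantifiers each. Require,
for $i=1,2$:
\begin{itemize}
\item $A^2_1$ and $A^2_2$ are disjoint;
\item $I^3$ contains the empty collection, is closed under $S_i$, and does not
contain $A^2_i$;
\item every member of $I^3$ has exactly one tile, given by variables of sort 3,
and the tiles of members related by $S_i$ are related by $H_i$.
\end{itemize}
In a model both $A^2_i$ are infinite. Choose an infinite sequence of distinct
members of each. Give $(m,n)$ the tile of the collection formed by the first $m$
terms of the first sequence and the first $n$ terms of the second. This is a
tiling. Conversely, given a tiling $t$, choose disjoint infinite collections
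$\A_1,\A_2$. Let $I^3$ consist of the finite $\U\subseteq\A_1\cup\A_2$, and give
$\U$ the tile $t(|\U\cap\A_1|,|\U\cap\A_2|)$.
\end{proof}

\subsection{Fragments with a small model property}

A fragment has a \emph{small model property} if each of its satisfiable
formulae has a model whose size is bounded by a computable function of $N$. Such
a fragment is decidable. Throughout this subsection, $\M$ is a model of a
normalized conjunction $\psi$. All the finite choices made below have size
computably bounded in $N$.

\begin{lemma}\label{lem:four}
The fragments $\LQ(1,0,\infty)$, $\LQ(1,\infty,0)$, $\LQ(0,1,\infty)$ and
$\LQ(0,\infty,1)$ have a small model property.
\end{lemma}
\begin{proof}
In the first two cases fix a core. Put $u\sim v$ if $u$ and $v$ belong to the
same members of $\K$ and satisfy the same atoms, among the atoms of $\psi$ whose
only bound variable is of sort 0. Enlarge $D^*$ to contain $\min(2N+1,|R|)$
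elements of each $\sim$-class $R$.

\emph{Case $(1,0,\infty)$.} To prove $\M^*\models\psi$, it suffices to show that
each subformula $(\forall z)\varphi_0$ ascends. Let $u$ be a counterexample
under $\hat s$. We need one in $D^*$, so assume $u\notin D^*$. By
Lemma~\ref{lem:atoms}(a), the pairs among the values of $\hat s$ have their
components in $D^*$. There are at most $2N$ such components, so some $u'\sim u$
in $D^*$ is not among them. An equality between a bound variable of sort 2 and a
pair term containing $z$ is false both at $u$ and at $u'$. The other atoms agree
at $u$ and $u'$, since $u\sim u'$. Hence $u'$ is a counterexample.

\emph{Case $(1,\infty,0)$.} Choose $r\colon D\to D^*$ fixing $D^*$ pointwise,
with $r(u)\sim u$, and put $e(U)=r^{-1}[U]$. Then $e$ is injective, and
$e(A\cap D^*)=A$ for $A\in\K$. Define $\M'$ on $D^*$ by $M'x=Mx$,
$M'X^1=MX^1\cap D^*$ and $M'X^2=e^{-1}[MX^2]$. By (C1), distinct named
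collections remain distinct. If $MX^2$ or $M'X^2$ is a pair, then
$MX^2\subseteq\K$ by (C1), and $M'X^2=MX^2$ by (C2). We may therefore give
$M'X^2$ the colour of $MX^2$, and let pairs keep their colours. The remaining
collections are coloured arbitrarily.

Each atom now has the same value in $\M$ at $u,e(U_1),\dots,e(U_m)$ as in $\M'$
at $r(u),U_1,\dots,U_m$. Since $r$ is onto, formulae of level 1 have the same
value at $e(U_1),\dots,e(U_m)$ as at $U_1,\dots,U_m$. So $\M'\models\psi$.

\emph{Cases $(0,1,\infty)$ and $(0,\infty,1)$.} Partition the sets into
\emph{types}. Each named set, and each set $\{u,v\}$ with $u,v$ named (possibly
equal), is alone in its type. The other sets are classified by their colour and
by the named individuals they contain. Choose a core such that $\K$ contains
$\min(2N,|\tau|)$ sets of each type $\tau$. In $\M^*$, give $U$ the type of
$f(U)$. Each type has equally many sets in $\M$ and $\M^*$, or at least $2N$ in
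both. The value of a closed term is the union of the same types in both
interpretations.

We define a map $h$ from the collections of $\M^*$ to those of $\M$. In the case
$(0,1,\infty)$, choose a type-preserving $r\colon\pow(D)\to\pow(D^*)$ with
$r(f(U))=U$, and put $h(\U)=r^{-1}[\U]$. This $h$ is injective. In the case
$(0,\infty,1)$, choose $h(\U)$ so that in each type it has as many members and
as many non-members as $\U$, when counted up to $N$.

In both cases $h$ preserves traces, and $h(\U)$ is the value of a given closed
term if and only if $\U$ is. Recolour each $\U$ with the colour of $h(\U)$. A
subformula of level 2 then has the same value at $\U_1,\dots,\U_p$ as it has in
$\M$ at $h(\U_1),\dots,h(\U_p)$. In the first case, this is because $r$ is onto
and preserves all atoms involving its single quantified set. In the second case
$p\leq1$, and the subformula speaks only of equality and unary properties of at
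most $N$ sets, so the counts up to $N$ determine its value. Hence all conjuncts
remain true.
\end{proof}

The fragment $\LQ(1,1,1)$ can say that every individual lies in a set of a given
kind, and passing to a subdomain may lose the witnesses. We restore them by a
cyclic recolouring, an idea familiar from two-variable logic \cite{GKV97}.

\begin{lemma}\label{lem:111}
The fragment $\LQ(1,1,1)$ has a small model property.
\end{lemma}
\begin{proof}
A \emph{shape} is one of the maps $u\mapsto\pr{u}{u}$, $u\mapsto\pr{u}{d}$,
$u\mapsto\pr{d}{u}$, where $d$ is named and $u$ ranges over the unnamed
individuals. A collection is \emph{pointed} if it is $\sigma(u)$ for a shape
$\sigma$; it then determines $\sigma$ and $u$. The \emph{label} of a collection
consists of its colour, its trace, and the closed terms whose value it is. The
\emph{pattern} of a set $U$ with respect to a partition records $|R\cap U|$ and
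$|R\setminus U|$, counted up to 2, for each part $R$.

\medskip\noindent\textbf{Step 1: classes and types.}
Partition $D$ into \emph{classes}. Each named individual is alone in its class.
Unnamed $u,v$ are in the same class if they have the same colour and, for every
shape $\sigma$, the collections $\sigma(u)$ and $\sigma(v)$ have the same label
and satisfy the same subformulae of $\psi$ of level 2. The \emph{type} of a set
consists of its colour and its pattern with respect to the classes. A union of
classes, such as a named set, is alone in its type. Values of closed terms are
unions of types.

Let $\chi$ be a subformula of level 1, or the matrix of a subformula of level 2,
evaluated at a collection $\U$ and a set $U$. Then:
\begin{enumerate}[(A)]
\item if $\U=\sigma(u)$, the value of $\chi$ is determined by $\sigma$, the
class of $u$, the type of $U$, and whether $u\in U$;
\item if $\U$ is not pointed, it is determined by the label of $\U$, the type of
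$U$, and whether $U\in\U$.
\end{enumerate}
Indeed, given these data, an atom containing the quantified individual $z$ is
decided by the class of $z$, by whether $z\in U$ and, in (A), by whether $z=u$.
The counts up to 2 tell which combinations occur. In (A) they also tell whether
$U\in\sigma(u)$. The remaining atoms are decided by the label and the type.

\medskip\noindent\textbf{Step 2: the domain.}
Call a type \emph{rare} if it has fewer than four sets. Let $\K$ consist of all
sets of rare types and four sets of each other type. Put $L=2^N+3$. Refine the
classes according to membership in the sets of $\K$, and break every part with
fewer than $L$ elements into singletons. Call the resulting parts \emph{blocks}.
From now on patterns refer to blocks; such a pattern and a colour determine a
type.

A pattern, or a set having it, is \emph{rigid} if it splits no block. It is
\emph{thin} if it splits exactly one block and leaves a single element of that
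block, the \emph{exceptional} one, on one side. Otherwise it is \emph{loose}.
All members of $\K$ are rigid. A rigid set is determined by its pattern, and a
thin set by its pattern and its exceptional element.

Let $D'$ contain $\min(L,|B|)$ elements of each block $B$. For each thin pattern
and each colour, add the exceptional elements of two sets having that pattern
and colour, or of all such sets if there are fewer. The classes and blocks of
$D'$ are the restrictions of those of $D$. Since $L\geq4$, the same patterns
occur in $D$ and $D'$. Put $M'x=Mx$ and $M'X^1=MX^1\cap D'$.

\medskip\noindent\textbf{Step 3: colours of sets.}
A rigid or thin subset of $D'$ is the restriction of a unique subset of $D$ with
the same pattern, and receives its colour. For a loose pattern, let
$\gamma_0,\dots,\gamma_{k-1}$ be the colours with which it occurs in $\M$, so
that $k\leq 2^N$.
\begin{itemize}
\item If it splits just one block $B$, give $U'\subseteq D'$ the colour
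$\gamma_{|U'\cap B|\bmod k}$.
\item Otherwise fix two blocks $B_1,B_2$ which it splits. Number consecutively
the subsets of $B_i\cap D'$ allowed by the pattern; there are at least $L$ of
them. Give $U'$ the colour $\gamma_{(n_1+n_2)\bmod k}$, where $n_i$ is the
number assigned to $U'\cap B_i$.
\end{itemize}
This defines the values $M'X^2$. We claim:
\begin{enumerate}[(P1)]
\item The same types occur in $\M$ and $\M'$. The sets of a rare type in $\M'$
are exactly the restrictions of those in $\M$. Every other type has at least
four sets in $\M'$.
\item For all $u\in D'$ and $U\subseteq D$, there is $U'\subseteq D'$ of the
type of $U$ such that $u\in U'$ if and only if $u\in U$.
\end{enumerate}
For (P1), restriction is a type-preserving bijection on rigid sets. A non-rigid
set of $\M'$ has the type of a non-rigid set of $\M$, and that type is not rare.

For (P2), take $U\cap D'$ if $U$ is rigid, or thin with its exceptional element
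in $D'$. If $U$ is any other thin set, then two exceptional elements for its
pattern and colour were put in $D'$, and we use one different from $u$. If $U$
is loose, consider the subsets of $D'$ which have its pattern and agree with it
at $u$. When only $B$ is split, their intersections with $B$ take all sizes from
2 to $L-2$. Otherwise $u$ lies outside some $B_i$, and $n_i$ can be varied
freely with everything else fixed. In both cases all $k$ colours occur.

\medskip\noindent\textbf{Step 4: colours of collections.}
For $\U\subseteq\pow(D')$, define $h(\U)\subseteq\pow(D)$ type by type. From a
rare type, take the sets whose restrictions belong to $\U$. From any other type,
take none, all, or exactly three of its sets, according as $\U$ contains none,
all, or some but not all of its sets in $\M'$. Then $h$ preserves traces. Also,
$h(\U)$ is the union of some given types if and only if $\U$ is. So $\U$ and
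$h(\U)$ are values of the same closed terms.

A rigid set whose restriction has at most two elements is included in $D'$.
Together with (P1), this has two consequences. First, if $h(\U)$ is a pair, its
members have rare types, and so $h(\U)=\U$. Thus $h(\U)$ is pointed only if $\U$
is. Second, if $M'X^2$ is a pair, it is a union of rare types, and so
$M'X^2=MX^2$. By the first consequence, this equality also holds if $MX^2$ is a
pair.

Let each pointed collection of $\M'$ keep its colour in $\M$, and give every
other $\U$ the colour of $h(\U)$. By the preceding paragraph, pointed
collections keep their labels, and every other $\U$ has the label of $h(\U)$. In
particular, atoms without bound variables of sorts 1 and 2 have the same values
in $\M$ and $\M'$ at all individuals of $D'$. So (A) and (B) hold in $\M'$ too,
and the same data give the same values as in $\M$.

\medskip\noindent\textbf{Step 5: verification.}
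Consider a subformula $(\forall Z^1)\chi$. If $\U$ is not pointed, the same
combinations of a type with membership or non-membership occur for $\U$ in $\M'$
as for $h(\U)$ in $\M$. By (B), the subformula has the same value at both.

Now let $\U=\sigma(u)$, with $u\in D'$. If the subformula is false at $\U$ in
$\M$, it is false in $\M'$ by (P2) and (A). Conversely, let $U'$ be a
counterexample in $\M'$, and take $U$ of the same type in $\M$. By the
definition of type, the class of $u$ has an element $v$ such that $v\in U$ if
and only if $u\in U'$. By (A), the subformula is false at $\sigma(v)$ in $\M$.
By the definition of classes, it is false at $\sigma(u)$ in $\M$.

Thus each matrix of level 3 has in $\M'$ at $\U$ the value it has in $\M$ at
$\U$, if $\U$ is pointed, or at $h(\U)$ otherwise. The other conjuncts keep
their values as well. Hence $\M'\models\psi$.
\end{proof}

\subsection{The fragment $\LQ(2,0,2)$}

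Let $\mathrm{C}^2$ be two-variable first-order logic with equality and counting
quantifiers $\exists^{\geq k}$, over unary and binary predicates. Its
satisfiability problem is decidable \cite{GOR97,PST00}. Constants may be
allowed, since they can be replaced by singleton predicates.

\begin{lemma}\label{lem:202}
Satisfiability for $\LQ(2,0,2)$ is decidable.
\end{lemma}
\begin{proof}
Let $\psi$ be a normalized conjunction, with all prefixes padded to length two.
Domains with fewer than $N+3$ elements are tested exhaustively. For larger
domains we reduce the problem to finitely many instances of $\mathrm{C}^2$.

\medskip\noindent\textbf{Step 1: collections which are not pairs.}
In such a domain each trace belongs to more than $2^N$ ordinary collections. For
$|D|=d$ finite, this is because $2^{2^d-N}>2^N+d^2+N$. Two of these collections
have the same colour, and we give that colour to all ordinary collections with
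that trace. This preserves $\psi$: atoms test only the traces, colours and
equalities of ordinary collections, and only two collections are quantified at a
time.

By a finite case distinction, fix the equalities between free variables of sort
1, and the colour attached to each trace. Fix also which free variables of sort
2 denote pairs, and introduce constants for their components. Finally, fix the
equalities, traces and colours of the other named collections. Any consistent
choice of these last data can be realized, as there are enough collections. What
remains to be found is a structure with at least $N+3$ elements, having
constants, unary predicates $X^1$ with the prescribed equalities, and binary
predicates $\pr{\cdot}{\cdot}\in X^3$. Conjuncts not of level 3 are
$\mathrm{C}^2$-sentences about this structure.

\medskip\noindent\textbf{Step 2: supports.}
Split a conjunct $(\forall Z^2_1)(\forall Z^2_2)\varphi_2$ into cases. Values
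which are not pairs give finitely many cases, by Step 1. If $Z^2_i$ is a pair,
each of its components is a constant or a universally quantified variable. We
require these variables to differ from the constants and, within one pair, from
each other; a diagonal pair uses one variable twice. The \emph{support} of
$Z^2_i$ is the set of these variables, and is empty for a non-pair. After
further splitting and identification of variables, one of the following holds:
\begin{enumerate}[(i)]
\item both supports are included in $\{u,v\}$, with $u\neq v$ if both variables occur;
\item the supports are $\{u,v\}$ and $\{w\}$, with $w\neq u,v$;
\item the supports are $\{u,v\}$ and $\{u',v'\}$, and they denote different sets.
\end{enumerate}
Call a formula \emph{simple} if in case (i) it is a $\mathrm{C}^2$-formula in
$u,v$, and in the other cases it is a propositional combination of
$\mathrm{C}^2$-formulae, each with its free variables in a single support. Atoms
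not containing the quantified individuals of $\varphi_2$ are simple. For
example, $X^1\in Z^2_i$ says that $X^1$ is $\{u\}$ or $\{u,v\}$ when
$Z^2_i=\pr{u}{v}$, and $Z^2_1=Z^2_2$ is false in cases (ii) and (iii).

\medskip\noindent\textbf{Step 3: constituents of level 1.}
Consider a formula $(\exists z_1)(\exists z_2)\theta$ whose negation is such a
constituent. A support $\{u\}$ gives two \emph{links}, $z_1=u$ and $z_2=u$. A
support $\{u,v\}$ gives the links $(z_1,z_2)=(u,v)$ and $(z_1,z_2)=(v,u)$. An
equality between $Z^2_i$ and a pair term containing $z_1$ or $z_2$ is a
propositional combination of links and equalities not involving the supports.
Here it is essential that only $z_1,z_2$ are available: a pair with two distinct
unnamed components can equal only $\pr{z_1}{z_2}$ or $\pr{z_2}{z_1}$.

By passing to disjunctive normal form, we may thus assume that $\theta$
prescribes the truth value of every link, and is otherwise a quantifier-free
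formula $\tau(z_1,z_2)$ not involving the supports. There are three
possibilities.

\emph{The true links determine both $z_1$ and $z_2$.} Substitution gives a
simple formula. Indeed, in cases (ii) and (iii) the substituted variables lie in
one support, and the values of the other links are then known.

\emph{They determine just one, say $z_1$.} In case (ii) we get
$\exists z\,(\tau(w,z)\wedge z\neq w)$. In case (i), with $z_1=u$, we get
$\exists z\,\tau'(u,z)$ or $\exists z\,(\tau'(u,z)\wedge z\neq v)$, where
$\tau'(u,z)$ is $\tau(u,z)\wedge z\neq u$. The latter is equivalent to
\[
\exists^{\geq2}z\,\tau'(u,z)\ \vee\
\big(\exists z\,\tau'(u,z)\wedge\neg\tau'(u,v)\big).
\]
All these formulae are simple after renaming $z$. Case (iii) cannot occur.

\emph{All links are false.} The formula says that some solution of $\tau$
\emph{avoids}, that is, falsifies, a list of at most four links. Consider all
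conditions $z_1=d$, $z_2=d$, $(z_1,z_2)=(d,d')$ with $d,d'\in D$, and call these
links too. There is a set $\Phi$ of at most $121$ solutions of $\tau$ such that
\begin{quote}
$(*)$\quad every list of at most four links which is avoided by some solution of
$\tau$ is avoided by a member of $\Phi$.
\end{quote}
This is the search tree construction of representative families \cite{Mon85}.
Start with the empty list. If some solution avoids the current list, put one
such solution in $\Phi$. If moreover the list has fewer than four links, branch
by adding each of the three links which that solution satisfies. The tree has at
most $1+3+9+27+81$ nodes. Given a list $\Lambda$ as in $(*)$, descend through
sublists of $\Lambda$ until the chosen solution avoids $\Lambda$. This happens
after at most four steps.

Guess $|\Phi|$, and name the components of its members by new constants, without
redoing Step 2. Add the $\mathrm{C}^2$-axiom saying that the members of $\Phi$
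satisfy $\tau$, and that $(*)$ holds for the finitely many lists whose
parameters are among the new constants. This axiom implies $(*)$, because a link
with any other parameter is avoided by every member of $\Phi$. Under $(*)$, our
formula says that some member of $\Phi$ avoids the links. This is a
propositional combination of equalities between support variables and
constants, so it is simple.

\medskip\noindent\textbf{Step 4: the outer quantifiers.}
The matrix $\varphi_2$ is now simple. In case (i) its universal closure is in
$\mathrm{C}^2$. In cases (ii) and (iii), conjunctive normal form gives a
conjunction of statements
\begin{quote}
whenever $\xi(u,v)$ holds, every solution of $\eta$ lies inside $\{u,v\}$.
\end{quote}
Here $\xi,\eta$ are in $\mathrm{C}^2$, the formula $\xi$ implies $u\neq v$, and
$\eta$ is either $\eta(w)$ or a formula $\eta(u',v')$ implying $u'\neq v'$. The
conclusion says that, for some $k\leq2$, the formula $\eta$ has $k$ solutions
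inside $\{u,v\}$ and at most $k$ solutions altogether. This is expressible in
$\mathrm{C}^2$; for binary $\eta$, list the possible numbers and sizes of its
nonempty rows. The reduction is complete.
\end{proof}

We can now prove our second main result.

\begin{theorem}\label{thm:border}
For $a,b,c\in\mathbb{N}\cup\{\infty\}$, the following are equivalent.
\begin{enumerate}[(1)]
\item The satisfiability problem for $\LQ(a,b,c)$ is decidable.
\item $(a,b,c)$ is greater than or equal to none of
\[
(3,0,1),\ (2,0,3),\ (2,1,0),\ (1,2,1),\ (1,1,2),\ (0,2,2).
\]
\item $(a,b,c)$ is less than or equal to one of
\[
(\infty,0,0),\ (1,\infty,0),\ (1,0,\infty),\ (0,1,\infty),\ (0,\infty,1),\
(1,1,1),\ (2,0,2).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:undec} shows that (1) implies (2). Since
$\LQ(\infty,0,0)=\LR(\infty,0,0)$, Lemmas \ref{lem:small}, \ref{lem:four},
\ref{lem:111} and \ref{lem:202} show that (3) implies (1).

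Assume (2). If $b=0$, then $c=0$, or $a\leq1$, or $a=2$ and $c\leq2$. If
$b\geq1$, then $a\leq1$. In that case, for $a=1$ we have $c=0$ or $b=c=1$, and
for $a=0$ we have $b=1$ or $c\leq1$. Each alternative gives (3).
\end{proof}

\section{Expressiveness of the decidable fragments}

\subsection{General union}

The literal $X^1=\bigcup X^2$ is expressed in $\LQ(1,1,1)$ by
\begin{multline*}
(\forall Z^2)\Big((\exists z)\big(Z^2=\pr{z}{z}\wedge z\in X^1\big)\leftrightarrow\\
(\exists Z^1)\big(Z^1\in X^2\wedge(\exists z')(Z^2=\pr{z'}{z'}\wedge z'\in Z^1)\big)\Big).
\end{multline*}
The usual definitions of the Boolean operators, the singleton and the powerset
also have prefixes of length one. Thus $\LQ(1,1,1)$ is a decidable quantified
language having all the operators of $3LSSPU$, including the one left out in
\cite{CN4}. By Theorem~\ref{thm:border}, raising any one of its three bounds
makes it undecidable.

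\subsection{Modal logic}

As in \cite{CN4}, let individuals be worlds, let $X^1_\varphi$ be the truth set
of $\varphi$, and let $X^3_R$ represent an accessibility relation. The diamond
over an arbitrary relation is defined by
\begin{multline*}
(\forall Z^2)\Big((\exists z)\big(Z^2=\pr{z}{z}\wedge z\in X^1_{\lozenge\varphi}\big)
\leftrightarrow\\
(\exists z_1)(\exists z_2)\big(Z^2=\pr{z_1}{z_1}\wedge\pr{z_1}{z_2}\in X^3_R
\wedge z_2\in X^1_\varphi\big)\Big).
\end{multline*}
Propositional connectives need one quantifier of sort 0. Boolean operations on
relations and converse need two. So the subformula-by-subformula translation
which \cite{CN4} gives for $\mathsf{K45}$ extends to $\mathsf{K}$, and to
Boolean modal logic with converse, within the decidable fragment $\LQ(2,0,1)$.

In $\LQ(2,0,2)$ one can also say that a relation $R$ is injective. Represent
$u,v$ by $Z^2_1=\pr{u}{u}$ and $Z^2_2=\pr{v}{v}$, and require that $R(u,v)$
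imply
\[
(\forall z_1)(\forall z_2)\big((Z^2_2=\pr{z_2}{z_2}\wedge\pr{z_1}{z_2}\in X^3_R)
\to Z^2_1=\pr{z_1}{z_1}\big).
\]
A serial injective relation with an element outside its range exists only on an
infinite domain. Hence $\LQ(2,0,2)$ is the only one of the seven maximal
decidable fragments without the finite model property.

\section{Conclusions and future work}

Bounding the length of quantifier prefixes gives $\LR$ domains of polynomial
size, but its satisfiability problem is then $\SE$-complete. The
$\NP$-completeness theorem of \cite{CN4} therefore cannot be extended to these
sublanguages, even for $h=1$. Without the two restrictions, length bounds give
decidability exactly for seven fragments and those below them.

We have not determined the exact complexity of the maximal decidable fragments
other than $\LQ(\infty,0,0)$, and the bounds implicit in our constructions are
probably not optimal. Theorem~\ref{thm:complexity} does not cover $b=\infty$. It
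would also be interesting to know whether the border of
Theorem~\ref{thm:border} stays the same when only finite domains are admitted.

\end{document}
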